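\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\xc}{x^{\rm c}}
\newcommand{\xs}{x^{\rm s}}
\newcommand{\xa}{x^{\rm a}}
\newcommand{\xia}{\xi^{\rm a}}
\newcommand{\zetaa}{\zeta^{\rm a}}
\newcommand{\oN}{\mathsf{N}}
\newcommand{\oS}{\mathsf{S}}
\newcommand{\oF}{\mathsf{F}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On the Protection Bound for Federated Learning under Eavesdropping: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a short proof of the lower bound of Maity and Chakrabarti on the asymptotic mean squared error of an adversary that intercepts the model increments of a federated learning client. Whereas the original argument propagates the covariance of an augmented linear system, ours compares runs that differ in two consecutive rounds and applies Bessel's inequality. It shows that, whenever the asymptotic error is finite, four of the five terms in the bound tend to zero and the fifth reduces to the squared bias. The bound then follows from Jensen's inequality, with no stability assumption on the adversary's dynamics. Finally, we give examples that delimit the scope of the statement.
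\end{abstract}

\section{Introduction}

In Federated Learning (FL), clients train a common model by exchanging messages with a server while their data stays local. Depending on the algorithm, a client uploads either its updated model, as in FedAvg~\cite{fedavg}, or a model increment, as in SCAFFOLD~\cite{scaffold}. The choice matters when a third party listens to the uplink. An intercepted model can be used at once, but increments must be added up, and each missed increment may leave a lasting error.

Such lasting errors were exploited for remote estimation by Tsiamis, Gatsis, and Pappas~\cite{tgp}. Maity and Mai~\cite{mm} computed the limiting mean squared error of an eavesdropper with a stable scalar predictor, against an agent that sends square-summable increments in every round. They also related this error to the quadratic variation of the agent's state. Maity and Chakrabarti~\cite{mc} extended the model to FL by allowing random client selection, a client--server mismatch, and a matrix predictor. Their main result, \cite[Theorem~1]{mc}, is a five-term lower bound on the adversary's asymptotic mean squared error, which they call the \textit{protection}. Later work studies active defenses such as quantization~\cite{cm} and designed shifts~\cite{km}. We are not aware of another proof of the five-term bound.

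The argument in~\cite{mc} derives a covariance recursion for an augmented state, examines the spectrum of the associated operator, evaluates the covariance of the forcing term, and solves the mean dynamics. Three of its steps need repair (see the Appendix). We take a different route, and our contributions are as follows.
\begin{itemize}
\item We prove the bound, with all its terms and constants, without a covariance recursion or any spectral analysis.
\item We remove the eigenvalue condition that \cite{mc} places on the predictor.
\item We show that, when the protection is finite, the bound equals the adversary's asymptotic squared bias.
\end{itemize}

The model and the inequality are due to~\cite{mc}. Bounding a variance from below by projecting onto functions of independent inputs is a classical device that goes back to Hoeffding~\cite{hoeffding}; see also \cite[Corollary~2.4]{lp}. What we add is the reduction to the bias, together with three comparisons for which the projections can be read off directly.

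{\bf Notation}: The superscripts ${\rm a}$, ${\rm c}$, and ${\rm s}$ mark the adversary, the client, and the server. Vectors lie in $\mathbb{R}^d$ with the Euclidean norm $\|\cdot\|$, and $\mathbf{1}\{\cdot\}$ is an indicator. For a random vector $X$, we write $\bar X=\E[X]$ and $\Var(X)=\E\|X-\bar X\|^2$.

\section{Problem Formulation}

We recall the setting of~\cite{mc}. At round $t\ge0$, a client holds the model $\xc_t$ and an adversary holds an estimate $\xa_t$ of it. The error and the final protection are
\begin{align*}
e_t=\xc_t-\xa_t,\qquad P=\liminf_{t\to\infty}\E\|e_t\|^2\in[0,\infty].
\end{align*}

\subsection{Federated Learning Architecture}

The server selects the client at round $t$ when $\delta_t=1$, where $\delta_t\sim\text{Bernoulli}(p)$ and $0<p\le1$. A selected client starts from the server model $\xs_t$, computes an increment $\xi_t$, and uploads it. With the mismatch $\zeta_t=\xs_t-\xc_t$, this reads
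\begin{align}\label{eq:client}
\xc_{t+1}=\xc_t+\delta_t(\xi_t+\zeta_t).
\end{align}
Let $\tau_t$ be the last round strictly before $t$ in which the client was selected, with $\tau_t=-1$ if there is none.

\subsection{Adversary Eavesdropping Model \& Estimation Dynamics}

An upload is intercepted when $\mu_t=1$, where $\mu_t\sim\text{Bernoulli}(\gamma)$ and $0<\gamma<1$. We set $\beta=1-\gamma$. All the variables $\delta_t$ and $\mu_t$ are mutually independent. The adversary replaces a missed increment by a prediction formed with a fixed matrix $M$:
\begin{subequations}\label{eq:adv}
\begin{align}
\xia_t&=\mu_t\xi_t+(1-\mu_t)M\xia_{\tau_t},\\
\xa_{t+1}&=\xa_t+\delta_t(\xia_t+\zetaa_t).\label{eq:advb}
\end{align}
\end{subequations}
Here $\xi_{-1}=\xia_{-1}=0$, and $\zetaa_t$ is the adversary's guess of $\zeta_t$.\footnote{In \cite{mc}, \eqref{eq:advb} is written with $\mu_t\xi_t+(1-\mu_t)\xia_t$, which equals $\xia_t$.} We write $r_t=\zeta_t-\zetaa_t$.

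The analysis in \cite{mc} treats $e_0$, $\xi_t$, and $r_t$ as deterministic: they are taken out of expectations and appear unaveraged in the bound. We do the same and assume nothing else about them, not even boundedness. Section~\ref{sec:examples} shows that neither this convention nor the condition $\gamma>0$ can simply be dropped.

\section{Protection Analysis}

Let $m_t=\xia_{\tau_t}$ be the adversary's \textit{memory}, and let $q_t=\xi_{\tau_t}-m_t$, so that $m_0=q_0=0$. Round $t$ has one of three outcomes $\omega_t$: the client is not selected ($\oN$), it is selected and interception succeeds ($\oS$), or it is selected and interception fails ($\oF$). The outcomes are i.i.d., and \eqref{eq:client}--\eqref{eq:adv} give
\begin{equation}\label{eq:table}
\setlength{\arraycolsep}{3pt}
\begin{array}{c|c|c|c|c}
\omega_t&\text{prob.}&e_{t+1}-e_t&m_{t+1}&q_{t+1}\\ \hline
\oN&1-p&0&m_t&q_t\\
\oS&p\gamma&r_t&\xi_t&0\\
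\oF&p\beta&r_t+\xi_t-Mm_t&Mm_t&\xi_t-Mm_t
\end{array}
\end{equation}
The variables $e_t$, $m_t$, $q_t$, and $\tau_t$ are functions of $\omega_0,\dots,\omega_{t-1}$. In particular, they take finitely many values and are independent of $\omega_t$.

The bound of \cite{mc} involves the sequences
\begin{align*}
h_t&=(1-p)^t\xi_t+\sum_{k=0}^{t-1}p(1-p)^{t-k-1}(\xi_t-M\xi_k),\\
s_t&=h_t+M\bar q_t.
\end{align*}
The weights in $h_t$ form the law of $\tau_t$. Hence $h_t=\E[\xi_t-M\xi_{\tau_t}]$, and
\begin{align}\label{eq:s}
s_t=\E[\xi_t-Mm_t].
\end{align}
The following lemma describes what finite protection forces on these signals.

\begin{lemma}\label{lem:finite}
If $P<\infty$, then $s_t\to0$. If in addition $p<1$, then $r_t\to0$ and $\xi_{t+1}-\xi_t\to0$.
\end{lemma}

\begin{proof}
Fix all outcomes other than $W_t=(\omega_t,\omega_{t+1})$, and compare the run in which $W_t=u$ with the run in which $W_t=v$. For each pair $(u,v)$ below, \eqref{eq:table} shows that both runs reach the same memory $m_{t+2}$:
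\begin{equation*}
\begin{array}{c|c|c|c}
u&v&m_{t+2}&e_{t+2}|_{u}-e_{t+2}|_{v}\\ \hline
\oF\oS&\oS\oS&\xi_{t+1}&\xi_t-Mm_t\\
\oS\oS&\oN\oS&\xi_{t+1}&r_t\\
\oN\oF&\oF\oN&Mm_t&(\xi_{t+1}+r_{t+1})-(\xi_t+r_t)
\end{array}
\end{equation*}
All later increments of the error therefore agree in the two runs. Thus the last column also equals $e_T|_u-e_T|_v$ for every $T\ge t+2$.

Take a row for which $\pi_u=\bbP(W_t=u)$ and $\pi_v=\bbP(W_t=v)$ are positive. The first row always qualifies, and all three qualify if $p<1$. Let $D_t$ be the mean of its last entry, and define
\begin{align*}
\phi_t=\frac{\mathbf{1}\{W_t=u\}}{\pi_u}-\frac{\mathbf{1}\{W_t=v\}}{\pi_v},\qquad c=\frac1{\pi_u}+\frac1{\pi_v}.
\end{align*}
Then $\E[\phi_t]=0$ and $\E[\phi_t^2]=c$. Since $W_t$ is independent of the other outcomes, for $T\ge t+2$ we have
\begin{align*}
\E[\phi_te_T]=\E[e_T\mid W_t=u]-\E[e_T\mid W_t=v]=D_t.
\end{align*}
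The variables $\phi_t/\sqrt c$ with $t$ even are independent, hence orthonormal, and so are those with $t$ odd. Applying Bessel's inequality for both families to each coordinate of $e_T-\bar e_T$ gives
\begin{align}\label{eq:bessel}
\sum_{t=0}^{T-2}\|D_t\|^2\le2c\Var(e_T)\le 2c\,\E\|e_T\|^2.
\end{align}
Taking the lower limit in $T$ yields $\sum_{t\ge0}\|D_t\|^2\le2cP<\infty$, so $D_t\to0$. By \eqref{eq:s}, the first row gives $s_t\to0$. If $p<1$, the second row gives $r_t\to0$, and the third then gives $\xi_{t+1}-\xi_t\to0$.
\end{proof}

We can now prove \cite[Theorem~1]{mc}. The only requirement on $M$ is that the inverse appearing in the bound exists.

\begin{theorem}\label{thm:main}
Let $I-\beta M$ be invertible, and define
\begin{align*}
g_t={}&e_0+p\sum_{k=0}^tr_k+p\beta(I-\beta M)^{-1}\sum_{k=0}^th_k,\\
B_t={}&(1-p)\|s_t+r_t\|^2+p\gamma\|s_t\|^2\\
&+(1-p)\frac{\gamma}{1-\gamma}\|r_t\|^2+\Var(\xi_{\tau_t})+\|g_t\|^2.
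\end{align*}
Then
\begin{align}\label{eq:main}
\liminf_{t\to\infty}\E\|e_t\|^2\ge\liminf_{t\to\infty}B_t.
\end{align}
Moreover, if the left side is finite, then the right side equals $\liminf_{t\to\infty}\|\bar e_t\|^2$.
\end{theorem}

\begin{proof}
We may assume $P<\infty$. By Lemma~\ref{lem:finite}, the first three terms of $B_t$ tend to zero. This includes $p=1$, because the terms containing $r_t$ carry the factor $1-p$.

For the other two terms we use an elementary fact: if nonnegative numbers satisfy $a_{t+1}\le\theta a_t+\epsilon_t$ with $0\le\theta<1$ and $\epsilon_t\to0$, then $a_t\to0$.\footnote{For $t\ge k$ we have $a_t\le\theta^{t-k}a_k+(1-\theta)^{-1}\sup_{j\ge k}\epsilon_j$. Let $t\to\infty$ and then $k\to\infty$.}

Let $a_t=(\E\|\xi_{\tau_t}-\xi_{t-1}\|^2)^{1/2}$. Since $\xi_{\tau_{t+1}}-\xi_t=(1-\delta_t)(\xi_{\tau_t}-\xi_t)$, independence and the triangle inequality give
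\begin{align*}
a_{t+1}\le\sqrt{1-p}\;a_t+\sqrt{1-p}\;\|\xi_t-\xi_{t-1}\|.
\end{align*}
The last summand is zero if $p=1$, and tends to zero by Lemma~\ref{lem:finite} otherwise. Hence $\Var(\xi_{\tau_t})\le a_t^2\to0$.

It remains to identify $g_t$. Taking expectations in \eqref{eq:table} gives
\begin{align}
\bar e_{t+1}&=\bar e_t+pr_t+p\beta s_t,\label{eq:emean}\\
\bar q_{t+1}&=(1-p)\bar q_t+p\beta s_t.\label{eq:qmean}
\end{align}
Since $s_t\to0$, the fact above shows that $\bar q_t\to0$. From $h_t=s_t-M\bar q_t$ and \eqref{eq:qmean}, we obtain
\begin{align*}
ph_t=p(I-\beta M)s_t+M(\bar q_{t+1}-\bar q_t).
\end{align*}
Substituting this into $g_t$, telescoping, and using \eqref{eq:emean} yields
\begin{align*}
g_t=\bar e_{t+1}+\beta(I-\beta M)^{-1}M\bar q_{t+1}.
\end{align*}
Thus $\|g_t\|-\|\bar e_{t+1}\|\to0$, and
\begin{align*}
\liminf_{t\to\infty}B_t=\liminf_{t\to\infty}\|g_t\|^2=\liminf_{t\to\infty}\|\bar e_t\|^2\le P,
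\end{align*}
where the last step is Jensen's inequality $\|\bar e_t\|^2\le\E\|e_t\|^2$.
\end{proof}

\begin{remark}
When $P<\infty$, the bound \eqref{eq:main} captures the adversary's bias and none of its variance. Part of the variance can be restored at no cost. For the first comparison in Lemma~\ref{lem:finite}, $c=(p^2\gamma^2\beta)^{-1}$. Combining \eqref{eq:bessel} with $\E\|e_T\|^2=\|\bar e_T\|^2+\Var(e_T)$ therefore improves \eqref{eq:main} to
\begin{align*}
P\ge\liminf_{t\to\infty}B_t+\frac{p^2\gamma^2(1-\gamma)}2\sum_{t=0}^\infty\|s_t\|^2.
\end{align*}
In particular, if $P$ is finite, then \eqref{eq:main} is strict as soon as one $s_t$ is nonzero. \hfill$\blacksquare$
\end{remark}

\subsection{Perfect Eavesdropping Case}

At $\gamma=1$ the quantity $B_t$ is undefined, and \cite{mc} gives a separate formula. In this case \eqref{eq:table} reduces to $e_t=e_0+\sum_{k<t}\delta_kr_k$, a sum of independent terms. Hence
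\begin{align*}
\E\|e_t\|^2=\Big\|e_0+p\sum_{k<t}r_k\Big\|^2+p(1-p)\sum_{k<t}\|r_k\|^2,
\end{align*}
and that formula follows on taking lower limits.

\section{Illustrative Examples}\label{sec:examples}

Theorem~\ref{thm:main} spells out three conventions that are implicit in the statement in~\cite{mc}. The following scalar examples show that the inequality is false without any one of them. Each has $e_0=0$ and satisfies the eigenvalue condition of~\cite{mc}, which for $d=1$ reads
\begin{align}\label{eq:eig}
|M|<\big(p\beta\max\{\gamma,\beta\}\big)^{-1/2}.
\end{align}

In the first example, we allow $\gamma=0$. Take $M=1/2$, $\xi_t=1$, and $r_t=-1$ for all $t\ge0$. Then $m_t=e_t=0$ for all $t$, so $P=0$. However, $h_t=\frac12(1+(1-p)^t)$ and $g_t=1-(1-p)^{t+1}$, so the right side of \eqref{eq:main} is at least $1$.

In the second example, we omit the expectation on the left of \eqref{eq:main}. (It is missing from the displayed statement in~\cite{mc}, but present in the definition of protection and in the last line of the proof there.) Take $M=0$, $r_t=0$, $\xi_0=1$, and $\xi_t=0$ for $t\ge1$. Then $g_t=p\beta>0$ for all $t$. Yet $e_t=0$ for all $t$ on the event $\{\omega_0=\oS\}$, which has positive probability.

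In the third example, we let $r_t$ depend on past outcomes. Take $p=1$, $M=0$, $\xi_t=1$, and $\zetaa_t=\xs_t-\xa_t$, so that $r_t=-e_t$. Then $e_{t+1}=1-\mu_t$ and $P=1-\gamma$. Since $s_t=1$, we have $B_t\ge\gamma$ on every sample path, and \eqref{eq:main} fails for $\gamma>1/2$.

\section{Conclusion}

We proved the protection bound of~\cite{mc} from one observation: a change in two rounds that leaves the adversary's memory intact shifts its error permanently. If the protection is finite, the means of these shifts are square summable, and the bound reduces to the fact that a mean squared error dominates the squared bias. The argument applies to every predictor for which the bound is defined, whether or not it is stable.

\begin{thebibliography}{9}

\bibitem{fedavg}
H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \textit{Proc. AISTATS}, 2017.

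\bibitem{scaffold}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~Stich, and A.~T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \textit{Proc. ICML}, 2020.

\bibitem{tgp}
A.~Tsiamis, K.~Gatsis, and G.~J. Pappas, ``State-secrecy codes for networked linear systems,'' arXiv:1709.04530, 2017.

\bibitem{mm}
D.~Maity and V.~S. Mai, ``Ensuring system-level protection against eavesdropping adversaries in distributed dynamical systems,'' arXiv:2409.09539, 2024.

\bibitem{mc}
D.~Maity and K.~Chakrabarti, ``On model protection in federated learning against eavesdropping attacks,'' arXiv:2504.02114, 2025.

\bibitem{cm}
K.~Chakrabarti and D.~Maity, ``Securing model weights against eavesdropping adversaries in federated learning using quantization,'' in \textit{Proc. AISTATS}, PMLR, vol.~300, pp.~3970--3978, 2026.

\bibitem{km}
N.~A. Kherani and U.~Mitra, ``MaxModShift: Model privacy via designed shifts,'' arXiv:2608.09328, 2026.

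\bibitem{hoeffding}
W.~Hoeffding, ``A class of statistics with asymptotically normal distribution,'' \textit{Ann. Math. Statist.}, vol.~19, no.~3, pp.~293--325, 1948.

\bibitem{lp}
R.~Lachi\`eze-Rey and G.~Peccati, ``New Kolmogorov bounds for functionals of binomial point processes,'' arXiv:1505.04640, 2015.

\end{thebibliography}

\appendix[Notes on the Original Argument]

We record three steps of the argument in~\cite{mc} that do not hold as written, using the notation of that paper. The proof above uses none of them.

First, the centered covariance recursion relies on $\E[A_t\tilde\sigma_tv_t^\intercal]=0$. However, $v_t$ contains $\xi_{\tau_t}$, which is correlated with $\tilde\sigma_t$. Take $d=1$, $r_t=0$, and $\xi_0=1$, and put $f_t=\delta_t(1-\mu_t)$. The first entries of $A_1\tilde\sigma_1$ and $v_1$ are, respectively,
\begin{align*}
(1+Mf_1)(f_0-p\beta),\qquad (f_1-p\beta)s_1-Mf_1(\delta_0-p).
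\end{align*}
Their product has mean $-p^2(1-p)\beta^2M(1+M)$, which is nonzero in general.

Second, the expression for $v_t$ in \cite[Proposition~2]{mc} omits the factor $M$ in front of $\xi_{\tau_t}-\E[\xi_{\tau_t}]$. Restoring it would put $\Var(M\xi_{\tau_t})$ in place of $\Var(\xi_{\tau_t})$ in $B_t$. Our proof covers both versions, since both quantities tend to zero when $P<\infty$.

Third, the passage from the mean error to $g_t$ uses the claim that the eigenvalue condition makes $M_2=(1-p)I+p\beta M$ stable. For $p=1/4$, $\gamma=1/2$, and $M=3$, condition \eqref{eq:eig} reads $3<4$, while $M_2=9/8$.

\end{document}
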